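# Federated Learning With Pruned and Quantized Models Under Higher Order Smoothness: Sharp Error Floors for the Server Model

Claude

*Autonomous unpublished manuscript*

***Abstract*—In federated learning (FL) with pruning and quantization, clients evaluate gradients only at compressed models, so convergence bounds contain an error floor. For compression error $\delta$, the GWEP theorem of Prakash *et al.* gives a floor of order $\delta$ on the squared gradient norm. The best bounds known to us for general compressors are of order $\delta^2$. We study the server's model when stochastic gradients are bounded and the smooth nonconvex loss also has an $L_p$-Lipschitz $p$th derivative, $p\ge2$. Over compressors with absolute error $\delta$, the minimax floor of gradient-based methods is exactly $(k_pL_p\delta^p)^2$ in every dimension, where $k_2=1/2$, $k_3=1/3$, $k_4=5/24,\ldots$ are rescaled Favard constants. A momentum variant of GWEP reaches it at rate $O(1/\sqrt{NT})$ with $N$ clients and $T$ rounds. It uses one gradient per client per round and extra compressor calls at the server. For relative error $\kappa$ and bounded iterates, we obtain the order $\delta^{2p}$ when $\kappa\le1/(8p^2)$, and for every $\kappa<1$ when $p=2$. The constant is asymptotically exact as $\kappa\to0$. For band-limited losses of bandwidth $\Omega$ and absolute error $\delta$, the minimax floor is zero if and only if $\Omega\delta<\pi/2$.**

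***Index Terms*—Error floor, federated learning (FL), lower bounds, model pruning, quantization.**

## I. Introduction

Internet of Things devices often cannot run a dense, full-precision neural network. They can still take part in FL if the server keeps the dense model and the devices work with compressed copies. GWEP [1] follows this design. It quantizes and prunes the weights, takes an Adam step on each client, and compresses the update with error feedback.

Each gradient is then evaluated at a displaced point. If compression moves the model by at most $\delta$, the main theorem of [1] bounds the squared gradient norm by $O(\log T/\sqrt T)$ plus a floor of first order in $\delta$. Other analyses give a floor of order $L^2\delta^2$ for $L$-smooth losses [3]–[6]. That order is unavoidable for the compressed model, because no compressed model need lie close to a stationary point.

The server's model can lie anywhere, so this obstruction does not apply to it. We ask how accurate it can be when all gradients come from compressed models and the compressor is an arbitrary, possibly biased, black box. Our contributions are the following.

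1) We construct a signed random walk that calls the compressor several times and returns one compressed model. If the $p$th derivative of the loss is Lipschitz and the compression error is absolute or mildly relative, one gradient at that model estimates the dense gradient with bias $O(\delta^p)$. No constant depends on the dimension.
2) We prove convergence of GWEP with this walk under bounded stochastic gradients. For absolute error and momentum updates, the floor is $(k_pL_p\delta^p)^2$, and the clients' data may differ arbitrarily. Adam updates with identically distributed clients cost an explicit factor. Relative errors are covered in the ranges stated in the abstract, assuming bounded iterates as in [1].
3) We prove that, for $p\ge2$, no method using gradients at compressed models has a smaller worst-case floor under absolute error. Under relative error, the two bounds agree as $\kappa\to0$.
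4) For band-limited losses and absolute error, we find the exact compression level at which a floor first appears.

Section II gives background, and Section III sets up the model. Section IV describes the method, Section V analyzes it, and Section VI proves optimality. Section VII discusses earlier work, and Section VIII concludes. Table I collects the notation.

TABLE I. MAIN NOTATION

| Symbol | Meaning |
|---|---|
| $C$, $Q_g$ | Model compressor and update compressor |
| $\delta_x=\delta_0+\kappa\lVert x\rVert$ | Bound on the model compression error at $x$ |
| $L_p$ | Lipschitz constant of the $p$th derivative of $f$ |
| $S_p$, $k_p$ | Euler spline and its amplitude |
| $W$, $\Phi$ | Weight and bias constant of a sampler |
| $\alpha,\beta,\theta,\epsilon$ | Optimizer parameters |

## II. Preliminaries

### A. The GWEP Guarantee

In [1], the weight quantizer has relative error $1-\tau_w$, pruning has relative error $\sqrt{\tau_p}$, and the iterates have norm at most $D$. Theorem 1 of [1] bounds the expected squared gradient at the compressed model by

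$$\frac{\mathcal C+\mathcal D\sum_{t\le T}1/t}{\sqrt T}+\mathcal E,\qquad \mathcal E\propto(1-\tau_w)(1+\sqrt{\tau_p})D. \tag{1}$$

As printed, $\mathcal E$ vanishes under pruning alone, although a loss need not have a sparse stationary point. We therefore read $\mathcal E$ as first order in the total compression error. Our proofs do not use (1).

### B. Euler Splines

Let $\mathcal W_p$ be the space of $g\in C^{p-1}(\mathbb R)$ with Lipschitz $g^{(p-1)}$, and write $|g|_p=\|g^{(p)}\|_\infty$. Let $S_1$ be the $4$-periodic function with $S_1(r)=r$ on $[-1,1]$ and $S_1(2-r)=S_1(r)$. Define

$$S_p(r)=\int_0^rS_{p-1}(1-u)\,du,\qquad k_p=S_p(1),\qquad k_0=1 .$$

By induction, $S_p$ is odd, symmetric about $1$, and zero at the even integers. It is strictly increasing and concave on $[0,1]$. Also $\|S_p\|_\infty=k_p$, $|S_p|_p=1$, and $S_p'(0)=k_{p-1}$. Concavity gives

$$k_pr\le S_p(r)\le k_{p-1}r,\qquad 0\le r\le1. \tag{2}$$

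In particular, $k_p\le k_{p-1}\le1$. For $p\ge2$, integrating (2) at order $p-1$ gives

$$\tfrac12k_{p-1}r^2\le k_p-S_p(1-r)\le\tfrac12k_{p-2}r^2,\qquad 0\le r\le1. \tag{3}$$

One has $k_p=K_p(2/\pi)^p$, where $K_p\in[1,\pi/2]$ is the Favard constant [9]. We use two classical theorems.

*Fact 1 (Kolmogorov's Comparison Theorem [8], [9]):* Let $p\ge2$, $h>0$, and $g\in\mathcal W_p$ with $|g|_p\le1$ and $\|g\|_\infty\le h^pk_p$. If $g(r)=h^pS_p(v)$, then $|g'(r)|\le h^{p-1}|S_p'(v)|$.

*Fact 2 (Akhiezer–Krein–Favard Theorem [10]):* Let $g\in\mathcal W_p$ be bounded and let $\omega>0$. There is an entire function $g_\omega$ of exponential type at most $\omega$ with $\sup_{\mathbb R}|g-g_\omega|\le K_p\omega^{-p}|g|_p$.

## III. System Model

A server and $N$ clients minimize

$$f(w)=\frac1N\sum_{n=1}^Nf_n(w),\qquad w\in\mathbb R^d .$$

Client $n$ can compute a stochastic gradient $g_n(y,\xi)$ only at points $y$ in the range of a measurable map $C:\mathbb R^d\to\mathbb R^d$. As in Algorithm 1 of [1], the gradient itself is not masked. The server can evaluate $C$, and we assume only that

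$$\|C(x)-x\|\le\delta_x:=\delta_0+\kappa\|x\|\qquad\text{for all }x. \tag{4}$$

We call the error *absolute* if $\kappa=0$ and *relative* if $\delta_0=0$.

*Example 1:* Rounding to the grid $s\mathbb Z^d$ has absolute error $\delta_0=s\sqrt d/2$.

*Example 2:* In GWEP, $C$ is quantization followed by magnitude pruning. Neither step uses client data. By the triangle inequality, the error is relative with

$$\kappa=(1-\tau_w)+\sqrt{\tau_p}\,(2-\tau_w).$$

## IV. Federated Learning With Extrapolated GWEP

A *sampler* with weight $W$ takes a dense model $w$. It returns a random point $y$ in the range of $C$ and a sign $s\in\{-1,1\}$. We want $sW\nabla f(y)$ to have mean close to $\nabla f(w)$. GWEP uses the *plain sampler*, for which $y=C(w)$ and $s=W=1$.

**Algorithm 1** Extrapolated GWEP

Choose $w_1$ and set $m_0^n=v_0^n=e_1^n=0$. For $t=1,\ldots,T$:

1. **Server:** Independently for each $n$, draw $(y_t^n,s_t^n)$ from the sampler at $w_t$ and send it to client $n$.
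2. **Client $n$:** With coordinatewise operations, compute
$$\begin{aligned}
u_t^n&=s_t^nW\,g_n(y_t^n,\xi_t^n), & m_t^n&=\beta m_{t-1}^n+(1-\beta)u_t^n,\\
v_t^n&=(1-\theta/t)v_{t-1}^n+(\theta/t)[u_t^n]^2, & \Delta_t^n&=\alpha\, m_t^n/\sqrt{1+v_t^n/\epsilon}.
\end{aligned}$$
3. **Client $n$:** Send $\hat g_t^n=Q_g(\Delta_t^n+e_t^n)$ and set $e_{t+1}^n=\Delta_t^n+e_t^n-\hat g_t^n$.
4. **Server:** Set $w_{t+1}=w_t-\frac1N\sum_n\hat g_t^n$.

Output $w_t$ for a uniformly random $t\in\{1,\ldots,T\}$.

For $\theta>0$, this is the Adam update of [1] with constant learning rate $\alpha\sqrt\epsilon$. For $\theta=0$, it is momentum SGD. Each client receives one compressed model and one bit per round. We build samplers in two stages.

*Extrapolation Rule:* A *rule* consists of $a>0$ and real weights $\mu_r$ on countably many nodes $r\in\mathbb R$, with $q:=\sum_r|\mu_r|<1$. It has *order $p$ with constant $c$* if every bounded $g\in\mathcal W_p$ satisfies

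$$\Big|g(1)-a\,g(0)-\sum_r\mu_rg(r)\Big|\le c\,|g|_p. \tag{5}$$

For instance, quadratic interpolation at $0,\pm h$, with $h>1$, gives

$$g(1)\approx\Big(1-\frac1{h^2}\Big)g(0)+\frac{h+1}{2h^2}g(h)-\frac{h-1}{2h^2}g(-h).$$

This rule has order $3$, with $q=1/h$ and $c=(h^2-1)/6$. Hence $c/(1-q)=h(h+1)/6$, which tends to $k_3=1/3$ as $h\downarrow1$.

*Signed Walk:* We apply the rule on the line on which $C(x)$ has coordinate $0$ and $x$ has coordinate $1$. The other nodes need not be compressed models, so we choose one at random and repeat.

Start from $x_0=w$ and $s_0=1$. At step $j$, compute $y_j=C(x_j)$. With probability $1-q$, return $(y_j,s_j)$. With probability $|\mu_r|$, for each node $r$, continue from

$$x_{j+1}=y_j+r(x_j-y_j),\qquad s_{j+1}=s_j\operatorname{sgn}\mu_r. \tag{6}$$

The weight is $W=a/(1-q)$, and the mean number of compressor calls is $1/(1-q)$.

## V. Convergence Analysis

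We first bound the bias of the samplers and then analyze Algorithm 1.

*Assumption 1:* The gradient $\nabla f$ is $L$-Lipschitz, and $f(w_1)-\inf f\le F$. For all $n$ and $y$, we have $\mathbb E\,g_n(y,\xi)=\nabla f_n(y)$ and $\|g_n(y,\xi)\|\le G$. Each gradient uses a fresh independent sample.

*Assumption 2:* The map $C$ satisfies (4). For some $\tau_g\in(0,1]$, we have $\|Q_g(x)-x\|\le(1-\tau_g)\|x\|$ for all $x$.

*Assumption 3:* For an integer $p\ge1$, the derivative $D^pf$ is $L_p$-Lipschitz in the operator norm.

For $p=1$, this adds nothing to Assumption 1. For $p=2$, it says that the Hessian is Lipschitz.

*Assumption 4:* We have $\beta\in[0,1)$ and $\epsilon>0$. Either $\theta=0$, or $\theta\in(0,1]$ and $f_n=f$ for all $n$.

The second case is the setting of [1, Assumption 1], where each client's gradient is unbiased for $\nabla f$.

We say that a sampler has *order $p$ with bias constant $\Phi$* if, under Assumptions 1–3,

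$$\big\|\mathbb E[sW\nabla f(y)]-\nabla f(w)\big\|\le\Phi L_p\delta_w^p\qquad\text{for all }w. \tag{7}$$

The plain sampler has order $1$ with $\Phi=1$.

*Lemma 1 (Bias of the Walk):* Suppose that a rule has order $p$ with constant $c$, and that

$$q_\kappa:=\sum_r|\mu_r|(1+\kappa|r-1|)^p<1 .$$

Then its walk has order $p$ with $\Phi=c/(1-q_\kappa)$.

*Proof:* See Appendix A. ∎

The next lemma is the main step. The weight stays bounded while the bias constant approaches its optimal value.

*Lemma 2 (Extremal Rule):* Let $p\ge2$ and $0<\eta\le1/2$. There is a finitely supported rule of order $p$, depending only on $p$ and $\eta$, with

$$\frac c{1-q}<\frac{k_p}{(1-\eta)^p},\qquad W\le3p,\qquad\frac1{1-q}\le\frac{24p}\eta .$$

Consequently, for some $\kappa_0(p,\eta)>0$, its walk has bias constant $\Phi=(1-\eta)^{-p}k_p$ whenever $0\le\kappa\le\kappa_0(p,\eta)$.

*Proof:* See Appendix B. ∎

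The following two rules have larger constants. The first tolerates an explicit relative error, and the second does not depend on $p$.

*Lemma 3 (Two Further Rules):*

1) For each $p\ge2$, there is a finitely supported rule with $q\le1/2$ and $W\le2$. Its walk has order $p$ with $\Phi=4(2e)^p$ whenever $\kappa\le1/(8p^2)$.
2) Let $\kappa=0$ and $0<\omega<\pi/2$. Put
$$a=\cos\omega,\qquad r_j=\frac{(j+\frac12)\pi}{\omega},\qquad\mu_{r_j}=\frac{(-1)^j\cos\omega}{\omega r_j(r_j-1)},\qquad j\in\mathbb Z .$$
Then $q=\sin\omega$. For every $p\ge1$, this walk has order $p$ with $\Phi=4\omega^{-p}/(1-\sin\omega)$.

*Proof:* See Appendix C. ∎

At order two, a recursion centered at $w$ handles every $\kappa<1$.

*Lemma 4 (Feedback Sampler):* Let $0<\eta<1-\kappa^2$ and $\lambda=1-\eta^2$. Set $x_0=w$, $y_j=C(x_j)$, and

$$x_{j+1}=w+\lambda^{-1}\big(x_j-w-\eta(y_j-w)\big).$$

Return $y_j$ with probability $(1-\lambda)\lambda^j$, and take $s=W=1$. This sampler has order $2$ with $\Phi=1/\big(2(1-\eta-\kappa^2)\big)$.

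*Proof:* See Appendix D. ∎

*Theorem 1:* Let Assumptions 1–4 hold, and use a sampler of order $p$ with weight $W$ and bias constant $\Phi$. Suppose that $\delta_{w_t}\le\delta$ almost surely for all $t\le T$. Set

$$\Gamma=WG,\qquad\alpha=\min\Big\{\frac1{8L},\ \frac1\Gamma\sqrt{\frac{NF}{LT}}\Big\}.$$

Let $\bar u_t$ be the conditional mean of $\frac1N\sum_nu_t^n$ given the past. Then

$$\frac1T\sum_{t=1}^T\mathbb E\Big[\|\nabla f(w_t)\|^2+\tfrac12\|\bar u_t\|^2\Big]\le\chi\left[(\Phi L_p\delta^p)^2+4\Gamma\sqrt{\frac{LF}{NT}}+\frac{\mathcal R_T}T\right], \tag{8}$$

where

$$\mathcal R_T=(16+4N\nu^2)LF+2G\rho(1+\ln T)+\rho^2,$$

$$\nu=\frac{1-\tau_g}{\tau_g}+\frac\beta{1-\beta},\qquad\rho=\frac{\theta\Gamma^3}{2\epsilon(1-\beta)},\qquad\chi=\begin{cases}1,&\theta=0,\\ \sqrt{1+\Gamma^2/\epsilon},&\theta>0.\end{cases}$$

*Proof:* See Appendix E. ∎

For absolute error, the condition on $\delta_{w_t}$ holds automatically with $\delta=\delta_0$. For relative error, it is the bounded-iterate assumption $\|w_t\|\le D$, with $\delta=\kappa D$. The intermediate points of the walk need not be bounded.

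*Remark 1:* With the plain sampler, $\bar u_t=\nabla f(C(w_t))$. Thus, with no extra smoothness, (8) bounds the quantity studied in [1] by $2\chi L^2\delta^2+O(1/\sqrt{NT})$ for large $T$. This order of floor is known for SGD [3], and higher smoothness cannot lower it. Indeed, let $C$ round the first coordinate to $2\delta\mathbb Z$. Take a convex loss that equals $L(x_1-\delta)^2/2$ on a long interval and slowly becomes linear outside it. Its gradient has norm at least $L\delta$ at every compressed model. The gain for $p\ge2$ therefore necessarily concerns the server's model.

*Extension to Schedules and Broadcast:* The proof allows $C$ to change between rounds as a function of the past, provided (4) holds. This covers gradual pruning. If all clients must receive the same message, the server can use one common sample. Theorem 1 then holds with $N$ replaced by $1$ in $\alpha$ and on the right side of (8).

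## VI. Performance Limits

We evaluate the method against lower bounds. No experiments are reported.

### A. Lower Bound

A *compressed-gradient algorithm* is any randomized procedure that learns about the loss only through gradients at points in the range of $C$. It may know $C$ and the constants in the assumptions. It may make any number of queries and output any $\hat w\in\mathbb R^d$.

*Theorem 2:* For each $p\ge2$, there is a constant $B_p$ with the following property. Let $d\ge1$, $L_p>0$, $R\ge2$, and $\delta_0,\kappa,D\ge0$, with $\delta:=\delta_0+\kappa D>0$. There are a compressor satisfying (4) and two losses such that every compressed-gradient algorithm has, on at least one of them,

$$\mathbb E\|\nabla f(\hat w)\|^2\ge\left(\frac{k_pL_p\delta^p}{(1+B_p/R)(1+2R\kappa)^p}\right)^2. \tag{9}$$

Both losses satisfy Assumptions 1 and 3 with common finite constants $L,G,F$, identical clients, and exact gradients. If $\delta_0=0$, both have a minimizer of norm at most $D$.

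*Proof:* See Appendix F. ∎

### B. The Exact Floor

Define the *floor* of an algorithm as the supremum of $\limsup_{T\to\infty}\mathbb E\|\nabla f(\hat w)\|^2$ over all instances with the given $L_p$ and compression error. The constants $L,G,F$ may take any finite values. The *minimax floor* is the infimum of this quantity over compressed-gradient algorithms.

*Corollary 1:* For $p\ge2$, absolute error $\delta$, and every $d\ge1$, the minimax floor equals

$$\boxed{(k_pL_p\delta^p)^2=K_p^2L_p^2\,(2\delta/\pi)^{2p}.}$$

Algorithm 1 with $\theta=0$ and the rule of Lemma 2 at $\eta=1/(4p\sqrt{NT})$ satisfies

$$\mathbb E\|\nabla f(\hat w)\|^2\le(k_pL_p\delta^p)^2\Big(1+\frac1{\sqrt{NT}}\Big)+12pG\sqrt{\frac{LF}{NT}}+\frac{(16+4N\nu^2)LF}T .$$

*Proof:* Since $2p\eta\le1/2$, we have $(1-\eta)^{-2p}\le(1-2p\eta)^{-1}\le1+4p\eta$. Theorem 1 gives the upper bound. For the lower bound, take $\kappa=0$ and let $R\to\infty$ in (9). ∎

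This choice of $\eta$ costs the server $O(p^2\sqrt{NT})$ compressor calls per client and round, on average. A fixed $\eta$ gives a cost independent of $T$ and multiplies the floor by at most $(1-\eta)^{-2p}$.

For relative error, take $R=\kappa^{-1/2}$ in Theorem 2. The lower bound becomes $(1-O(\sqrt\kappa))(k_pL_p(\kappa D)^p)^2$. Since $\eta$ in Lemma 2 is arbitrary, the upper bound under bounded iterates matches it up to a factor $1+o(1)$ as $\kappa\to0$. Taking $R=2$ shows that the order in Lemma 3(1) is optimal throughout its range, for each fixed $p$.

TABLE II. FLOORS ON THE SQUARED GRADIENT NORM. Our rows use $\theta=0$. Relative error requires bounded iterates.

| Result | Order | Compression error | Model | Floor |
|---|---|---|---|---|
| [1] | $p=1$ | Relative | Compressed | $O(\delta)$ |
| [3] | $p=1$ | Relative | Compressed | $O(L^2\delta^2)$ |
| Theorem 1, Lemma 4 | $p=2$ | $\kappa<1$ | Server | $L_2^2\delta^4/(4(1-\eta-\kappa^2)^2)$ |
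| Theorem 1, Lemma 3(1) | $p\ge2$ | $\kappa\le1/(8p^2)$ | Server | $16L_p^2(2e\delta)^{2p}$ |
| Theorem 1, Lemma 2 | $p\ge2$ | $\kappa\to0$ | Server | $(1+o(1))(k_pL_p\delta^p)^2$ |
| Corollary 1 | $p\ge2$ | Absolute | Server | Exactly $(k_pL_p\delta^p)^2$ |

### C. When the Floor Vanishes

Under absolute error, the rule in Lemma 3(2) adapts to the smoothness of the loss. With $\omega=1$, it makes fewer than seven compressor calls on average and has bias at most $26\inf_pL_p\delta^p$.

Call a loss *band-limited* with bandwidth $\Omega$ and amplitude $A>0$ if Assumption 3 holds with $L_p=A\Omega^p$ for every $p\ge1$.

*Corollary 2:* Consider such losses under Assumptions 1 and 2, with absolute error $\delta$.

1) If $\Omega\delta<\pi/2$, Algorithm 1 with $\theta=0$ and a suitable sampler satisfies (8) with zero floor.
2) If $\Omega\delta\ge\pi/2$, every compressed-gradient algorithm has floor at least $A^2/2$.

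*Proof:* For the first claim, use Lemma 3(2) with $\Omega\delta<\omega<\pi/2$. The algorithm does not depend on $p$, and $\Phi L_p\delta^p\to0$ as $p\to\infty$.

For the second, let $C$ round $x_1$ to $2\delta\mathbb Z$, and put $\Omega_0=\pi/(2\delta)\le\Omega$. Take losses that depend only on $x_1$, with

$$f_\pm'(x_1)=\frac A{\sqrt2}\,(\cos\Omega_0x_1\pm\sin\Omega_0x_1).$$

Both are bounded and band-limited. Their gradients agree on the range of $C$, so the output has the same law under both. The average of their squared gradients is $A^2/2$ everywhere. ∎

## VII. Related Work

The analysis in [1] extends that of quantized Adam by Chen *et al.* [2], whose floor is linear in the absolute error. Lin *et al.* [3] obtained an $O(L^2\delta^2)$ floor for SGD with general model compression. The biased-gradient analysis in [4] gives the same order for the dense iterate. Nikdan *et al.* [5] and Xu *et al.* [6] proved quadratic floors for quantized iterates and gave tightness examples. Methods such as EF21-P [15] avoid a floor by letting clients add up compressed messages into a dense model, which the model of Section III excludes.

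The closest optimization result is due to Li *et al.* [7]. For strongly convex losses, they bound the suboptimality of the full-precision BinaryConnect iterate by a floor proportional to $L_2$ times the grid spacing. The observation that higher smoothness helps the dense iterate is theirs. For unbiased rounding, Taylor's formula directly gives a gradient bias of order $L_2\delta^2$. Our results cover biased black-box compressors and all orders, and they identify the optimal constant.

Several ideas come from approximation theory. The threshold $\pi/2$, and the existence of signed measures that reproduce band-limited functions from a net, are due to Beurling [11]. Corollary 2 is an algorithmic counterpart of his theorem. Olevskii and Ulanovskii [12] prove that theorem by restricting to the line through a point and a nearby point of the net, and comparing with a cosine. We use the same restriction and compare with an Euler spline. Euler splines are classical extremal functions for recovery in one variable [9], and Borodachov [17] studies a multivariate case of order two.

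The duality between derivative inequalities and bounded formulas goes back to Stechkin [16]. The identity behind Lemma 3(2) is a classical interpolation formula of the kind found in [10], [18]. Summing a linear recursion by a stopped random walk is the von Neumann–Ulam method [13]. Lemma 4 and the auxiliary sequence in Appendix E adapt error feedback [14]. To our knowledge, the dimension-free one-gradient sampler with optimal bias and the resulting exact optimization floor are new.

## VIII. Conclusion

For losses with bounded stochastic gradients and a Lipschitz $p$th derivative, $p\ge2$, we determined the minimax floor of the server's model under absolute compression error. A change in how the server chooses the compressed model attains this floor, with no additional client gradients. Under relative error and bounded iterates, the constant is asymptotically exact as $\kappa\to0$. We have not determined the exact constant for a fixed $\kappa>0$, for a fixed gradient bound $G$, or when clients also report loss values.

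## Appendix A: Proof of Lemma 1

Fix $x$, put $y=C(x)$, and let $\zeta$ be a unit vector. The function $g(r)=\langle\zeta,\nabla f(y+r(x-y))\rangle$ is bounded by $G$, and $|g|_p\le L_p\|x-y\|^p$. Applying (5) and taking the supremum over $\zeta$ gives

$$\Big\|\nabla f(x)-a\nabla f(y)-\sum_r\mu_r\nabla f\big(y+r(x-y)\big)\Big\|\le cL_p\delta_x^p. \tag{10}$$

Let $J$ be the step at which the walk stops, so that $\Pr(J\ge j)=q^j$. Define

$$A_j=\mathbb E[\mathbf 1_{J\ge j}\,s_j\nabla f(x_j)],\qquad M_j=\mathbb E[\mathbf 1_{J\ge j}\,\delta_{x_j}^p].$$

The walk stops at each visited step with probability $1-q$, and $(1-q)W=a$. Therefore (10) implies

$$\big\|A_j-A_{j+1}-\mathbb E[\mathbf 1_{J=j}\,s_jW\nabla f(y_j)]\big\|\le cL_pM_j. \tag{11}$$

By (6), $x_{j+1}-x_j=(r-1)(x_j-y_j)$. Hence $\delta_{x_{j+1}}\le(1+\kappa|r-1|)\delta_{x_j}$, which gives $M_j\le q_\kappa^j\delta_w^p$. Moreover, $A_0=\nabla f(w)$ and $\|A_j\|\le Gq^j\to0$. Summing (11) over $j$ proves (7). ∎

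## Appendix B: Proof of Lemma 2

Put $a=\eta/8$, $h=1/(1-\eta)$, and $M=h^pk_p$. For $m\ge0$, define

$$V(m)=\sup\{g(1)-ag(0):\ g\in\mathcal W_p,\ \|g\|_\infty\le m,\ |g|_p\le1\}.$$

The function $V$ is finite and nondecreasing, with $V(0)=0$. It is concave because the constraints are jointly convex in $(g,m)$. Taking $g=S_p$ shows that $V(k_p)\ge k_p$.

*Step 1: We show that $V(M)\le M(1-a\eta/2)$.* Let $g$ be admissible for $V(M)$. Write $g(r)=h^pS_p(v(r))$, where $v:\mathbb R\to[-1,1]$ is continuous. Wherever $|v|<1$, the function $v$ is differentiable, and Fact 1 gives $|v'|\le1/h$. By continuity, $v$ is $(1-\eta)$-Lipschitz on $\mathbb R$.

Write $v(1)=1-s$ with $s\in[0,2]$. Then $v(0)\ge\eta-s$. It suffices to prove

$$Z:=k_p-S_p(1-s)+aS_p(v(0))\ge k_pa\eta/2 .$$

There are three cases.

- If $s\le\eta/2$, then (2) gives $Z\ge aS_p(\eta/2)\ge k_pa\eta/2$.
- If $\eta/2<s\le1$, then $v(0)\ge-s$. By (2) and (3),
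$$Z\ge k_{p-1}s\Big(\frac s2-a\Big)\ge k_{p-1}\cdot\frac\eta2\cdot\frac\eta8\ge k_pa\eta/2 .$$
- If $s>1$, then $S_p(1-s)\le0$, so $Z\ge(1-a)k_p\ge k_pa\eta/2$.

*Step 2: A linear inequality.* Let $m\mapsto\bar qm+\bar c$ be a supporting line of $V$ at $M$. Since $V$ is nondecreasing and $V(0)=0$, both $\bar q$ and $\bar c$ are nonnegative. Evaluating the line at $k_p$ and using Step 1 gives

$$k_p\le M-Ma\eta/2-\bar q(M-k_p).$$

Also $M-k_p=M(1-(1-\eta)^p)\le Mp\eta$. It follows that

$$1-\bar q\ge\frac a{2p},\qquad\bar c=V(M)-\bar qM<(1-\bar q)M. \tag{12}$$

By homogeneity and symmetry, every bounded $g\in\mathcal W_p$ satisfies

$$|g(1)-ag(0)|\le\bar q\|g\|_\infty+\bar c\,|g|_p. \tag{13}$$

*Step 3: Reduction to finitely many nodes.* Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. For an integer $R\ge2$, let $\mathcal T=[-R,R]\cap R^{-1}\mathbb Z$. For $g\in\mathcal W_p$, put

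$$U=\max_{[-R,R]}|g|,\qquad U_{\mathcal T}=\max_{\mathcal T}|g| .$$

Below, $B$ denotes constants that depend only on $p$ and $\psi$.

On a unit interval, the difference between $g$ and its Taylor polynomial of degree $p-1$ is at most $|g|_p$. The same holds for the first $p-1$ derivatives of this difference. Equivalence of norms on polynomials therefore gives

$$|g^{(j)}|\le B(U+|g|_p)\quad\text{on }[-R,R],\qquad0\le j<p .$$

The mean value theorem and Leibniz's rule now yield

$$U\le U_{\mathcal T}+\frac BR(U+|g|_p),\qquad|g\,\psi(\cdot/R)|_p\le|g|_p+\frac BR(U+|g|_p).$$

The function $g\,\psi(\cdot/R)$ is bounded by $U$ and agrees with $g$ at $0$ and $1$. Apply (13) to it and, for large $R$, eliminate $U$ using the first inequality. This gives

$$|g(1)-ag(0)|\le\bar q_RU_{\mathcal T}+\bar c_R|g|_p\qquad\text{for all }g\in\mathcal W_p, \tag{14}$$

where the coefficients do not depend on $g$ and $(\bar q_R,\bar c_R)\to(\bar q,\bar c)$ as $R\to\infty$. By (12), we can fix $R$ with

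$$1-\bar q_R\ge\frac a{3p},\qquad\bar c_R<(1-\bar q_R)M .$$

*Step 4: Duality.* Give $\mathbb R^{\mathcal T}\times\mathcal W_p$ the seminorm $(z,g)\mapsto\bar q_R\|z\|_\infty+\bar c_R|g|_p$. By (14), it dominates the functional $(g|_{\mathcal T},g)\mapsto g(1)-ag(0)$ on the subspace of such pairs. Extend this functional by the Hahn–Banach theorem and restrict the extension to each factor. We obtain

$$g(1)-ag(0)=\sum_{r\in\mathcal T}\mu_rg(r)+\Lambda(g),\qquad\sum_r|\mu_r|\le\bar q_R,\qquad|\Lambda(g)|\le\bar c_R|g|_p .$$

This is a rule with $q\le\bar q_R$ and $c=\bar c_R$, and the three stated bounds follow. Since $\mathcal T$ is finite, $q_\kappa\to q$ as $\kappa\to0$. The strict inequality $c/(1-q)<M$ and Lemma 1 give the last assertion. ∎

## Appendix C: Proof of Lemma 3

*Part 1:* Let $R=2p$. For a polynomial $P$ of degree less than $p$, Bernstein's inequality states that

$$|P'(r)|\le\frac{p-1}{\sqrt{R^2-r^2}}\max_{[-R,R]}|P|,\qquad|r|<R .$$

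Thus $P\mapsto P(1)-P(0)$ has norm at most $1/2$. On this finite-dimensional space, the dual unit ball is the convex hull of the signed point evaluations on $[-R,R]$. Hence there are finitely many weights with

$$P(1)-P(0)=\sum_r\mu_rP(r),\qquad q\le\tfrac12 .$$

Take $a=1$, so that $W\le2$. Taylor's formula at $0$ shows that (5) holds with $c=(1+R^p/2)/p!\le(2e)^p$. If $\kappa\le1/(8p^2)$, then

$$q_\kappa\le\tfrac12e^{\kappa p(2p+1)}\le\tfrac12e^{5/16}<\tfrac34 .$$

Lemma 1 completes this part.

*Part 2:* Let $g$ be entire of exponential type at most $\omega$ and bounded on $\mathbb R$. The function $\varphi(z)=(g(z)-g(0)\cos\omega z)/z$ is entire, has type at most $\omega$, and belongs to $L^2(\mathbb R)$. The Paley–Wiener and Shannon sampling theorems give

$$\varphi(1)=\sum_j\varphi(r_j)\frac{\sin\omega(1-r_j)}{\omega(1-r_j)} .$$

Since $\cos\omega r_j=0$, this reads

$$g(1)-g(0)\cos\omega=\sum_j\mu_{r_j}g(r_j).$$

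All nodes satisfy $|r_j|>1$, so $\operatorname{sgn}\mu_{r_j}=(-1)^j=\sin\omega r_j$. Taking $g(r)=\sin\omega r$ shows that $q=\sin\omega$.

For a bounded $g\in\mathcal W_p$, subtract the approximant of Fact 2, on which the rule is exact. Then (5) holds with

$$c=(1+\cos\omega+\sin\omega)K_p\omega^{-p}\le4\omega^{-p}.$$

Apply Lemma 1 with $\kappa=0$. ∎

## Appendix D: Proof of Lemma 4

Write $X_j=x_j-w$ and $Y_j=y_j-w$. Then $X_0=0$ and $\lambda X_{j+1}=X_j-\eta Y_j$. Expanding the square gives

$$\lambda^2\|X_{j+1}\|^2-\lambda\|X_j\|^2=\eta\Big[\|X_j-Y_j\|^2-(1-\eta)\|X_j\|^2-(1-\eta)\|Y_j\|^2\Big].$$

By (4), $\|X_j-Y_j\|\le\delta_w+\kappa\|X_j\|$. With $\sigma^2=\delta_w^2/(1-\eta-\kappa^2)$, we have

$$\max_{r\ge0}\big\{(\delta_w+\kappa r)^2-(1-\eta)r^2\big\}=(1-\eta)\sigma^2 .$$

Multiplying the first identity by $\lambda^j$ and summing over $j<m$ therefore yields

$$\lambda^{m+1}\|X_m\|^2\le\eta(1-\eta)\sum_{j<m}\lambda^j\big(\sigma^2-\|Y_j\|^2\big).$$

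This has two consequences. First, the output satisfies $\mathbb E\|y-w\|^2\le\sigma^2$. Second, $\lambda^m\|X_m\|^2$ is bounded, so $\lambda^mX_m\to0$. Summing $\eta\lambda^jY_j=\lambda^jX_j-\lambda^{j+1}X_{j+1}$ then shows that $\mathbb Ey=w$. The linear term in the Taylor expansion of $\nabla f$ at $w$ thus has mean zero, and

$$\|\mathbb E\nabla f(y)-\nabla f(w)\|\le L_2\sigma^2/2 .\qquad∎$$

## Appendix E: Proof of Theorem 1

Let $H_t^n=\operatorname{diag}(1+v_t^n/\epsilon)^{-1/2}$ and $b=\Phi L_p\delta^p$. We have $\|u_t^n\|\le\Gamma$ and $\|m_t^n\|\le\Gamma$. The coordinates of $v_t^n$ lie in $[0,\Gamma^2]$ and change by at most $\theta\Gamma^2/t$ at step $t$. Hence

$$\chi^{-1}I\preceq H_t^n\preceq I,\qquad\|H_t^n-H_{t-1}^n\|\le\frac{\theta\Gamma^2}{2\epsilon t}.$$

Also $\|e_{t+1}^n\|\le(1-\tau_g)(\alpha\Gamma+\|e_t^n\|)$, so $\|e_t^n\|\le\alpha\Gamma(1-\tau_g)/\tau_g$. Define

$$z_t=w_t-\frac1N\sum_n\Big(e_t^n+\frac{\alpha\beta}{1-\beta}H_{t-1}^nm_{t-1}^n\Big).$$

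Then $z_1=w_1$ and $\|z_t-w_t\|\le\alpha\Gamma\nu$. Substituting the updates gives $z_{t+1}=z_t-\alpha(d_t+r_t)$, where

$$d_t=\frac1N\sum_nH_{t-1}^nu_t^n,\qquad r_t=\frac1{N(1-\beta)}\sum_n(H_t^n-H_{t-1}^n)m_t^n,\qquad\|r_t\|\le\frac\rho t .$$

Let $\mathbb E_t$ denote expectation given everything before round $t$. All clients use the same sampler, so $\bar u_t=\mathbb E_t[sW\nabla f(y)]$. By (7), $\|\bar u_t-\nabla f(w_t)\|\le b$.

Put $\bar H=\frac1N\sum_nH_{t-1}^n$. If $\theta=0$, all the matrices equal $I$. If $f_n=f$ for all $n$, every $u_t^n$ has conditional mean $\bar u_t$. In both cases, $\mathbb E_td_t=\bar H\bar u_t$. Define

$$X_t=\langle\nabla f(w_t),\bar H\nabla f(w_t)\rangle,\qquad Y_t=\langle\bar u_t,\bar H\bar u_t\rangle .$$

Since $\bar H\preceq I$, we have $\|\bar H\bar u_t\|^2\le Y_t$. Conditional independence of the clients gives

$$\mathbb E_t\|d_t\|^2\le Y_t+\Gamma^2/N. \tag{15}$$

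Polarization in the inner product defined by $\bar H$ gives

$$\langle\nabla f(w_t),\bar H\bar u_t\rangle\ge\tfrac12(X_t+Y_t-b^2). \tag{16}$$

Moreover,

$$|\langle\nabla f(z_t)-\nabla f(w_t),\bar H\bar u_t\rangle|\le L\alpha\Gamma\nu\sqrt{Y_t}\le\tfrac18Y_t+2(L\alpha\Gamma\nu)^2. \tag{17}$$

By smoothness and $\|\nabla f\|\le G$,

$$f(z_{t+1})\le f(z_t)-\alpha\langle\nabla f(z_t),d_t\rangle+\frac{\alpha G\rho}t+L\alpha^2\Big(\|d_t\|^2+\frac{\rho^2}{t^2}\Big).$$

Apply $\mathbb E_t$, use (15)–(17), and recall that $L\alpha\le1/8$. The result is

$$X_t+\frac{Y_t}2\le b^2+\frac{2\big(f(z_t)-\mathbb E_tf(z_{t+1})\big)}\alpha+\frac{2L\alpha\Gamma^2}N+4(L\alpha\Gamma\nu)^2+\frac{2G\rho}t+\frac{\rho^2}{4t^2}.$$

Take expectations and average over $t$. The function values telescope to at most $2F/(\alpha T)$. The last two terms contribute at most $(2G\rho(1+\ln T)+\rho^2)/T$. The choice of $\alpha$ gives

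$$\frac{2F}{\alpha T}+\frac{2L\alpha\Gamma^2}N\le\frac{16LF}T+4\Gamma\sqrt{\frac{LF}{NT}},\qquad4(L\alpha\Gamma\nu)^2\le\frac{4N\nu^2LF}T .$$

Finally, $\|\nabla f(w_t)\|^2\le\chi X_t$ and $\|\bar u_t\|^2\le\chi Y_t$. This proves (8). ∎

## Appendix F: Proof of Theorem 2

Put $\delta'=\delta/(1+2R\kappa)$ and rescale the first coordinate as

$$u=\frac{x_1-(D-R\delta')}{\delta'} .$$

*The compressor.* If $|u|\le R$, let $C$ change $x_1$ so that $u$ becomes a nearest odd integer. Otherwise, let $C(x)=x$. In the first case, the error is at most $\delta'$, and

$$\delta_x\ge\delta_0+\kappa x_1\ge\delta_0+\kappa(D-2R\delta')=\delta' .$$

Hence (4) holds.

*The losses.* Fix a smooth, odd, nondecreasing function $\phi$ that equals the identity on $[-1,1]$ and is constant on $[2,\infty)$. With $\psi$ from Appendix B, define

$$h_\pm(u)=R\,\phi(u/R)\pm\psi(u/R)\,S_p(u+1).$$

Since $p\ge2$ and $|S_p|_p=1$, Leibniz's rule gives $|h_\pm|_p\le1+B_p/R$ for a constant $B_p$. Let $f_\pm$ depend only on $x_1$, with

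$$\partial_1f_\pm(x)=\gamma\,h_\pm(u),\qquad\gamma=\frac{L_p(\delta')^p}{1+B_p/R}.$$

Assumption 3 holds, and both gradients are bounded and Lipschitz.

For $|u|>1$, we have $R|\phi(u/R)|\ge\min\{|u|,R\}>1\ge k_p$. Thus $h_\pm(u)$ has the sign of $u$ there, and each loss attains its minimum at some $|u|\le1$. Assumption 1 therefore holds with common finite constants. If $\delta_0=0$, then $D-2R\delta'=D/(1+2R\kappa)>0$, so these minimizers have $x_1\in[0,D]$. Setting the other coordinates to zero gives minimizers of norm at most $D$.

*Indistinguishability.* On the range of $C$, either $u$ is an odd integer or $|u|>R$. In both cases, $\psi(u/R)S_p(u+1)=0$. The two losses give the same answer to every permitted query, so the output has the same law under both.

*The gradient at the output.* For every $u$,

$$\tfrac12\big(h_+(u)^2+h_-(u)^2\big)=R^2\phi(u/R)^2+\psi(u/R)^2S_p(u+1)^2 .$$

For $|u|>1$, the first term on the right is at least $k_p^2$. For $|u|\le1$, the right side equals $u^2+S_p(1-|u|)^2$. This is also at least $k_p^2$, because (3) gives

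$$k_p^2-S_p(1-|u|)^2\le2k_p\big(k_p-S_p(1-|u|)\big)\le k_pk_{p-2}u^2\le u^2 .$$

The average of $\mathbb E\|\nabla f_+(\hat w)\|^2$ and $\mathbb E\|\nabla f_-(\hat w)\|^2$ is therefore at least $\gamma^2k_p^2$, which is (9). ∎
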